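# The price of an unknown random-intercept variance in partially linear single-index models for unbalanced longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of a twice differentiable link function in an identifiable partially linear single-index model with random intercepts, bounded i.i.d. covariates and standard normal measurement errors. There are at least five subjects, each observed at least twice. The numbers of observations are otherwise arbitrary, so one or a few subjects may dominate. For every such design we determine, up to constants independent of the design, the smallest factor by which the minimax mean squared error must be inflated when the intercept variance is unknown. For normal intercepts this factor is bounded unless a single subject holds almost all the observations, and we find its exact asymptotic value for a class of such designs. For independent intercepts with a common variance but otherwise arbitrary laws, it is given by a different formula and can diverge without such a subject. For normal intercepts we also determine the optimal order of the length of a confidence interval.

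## 1. Introduction

Consider the longitudinal model

$$Y_{ij}=\mathbf Z_{ij}^\top\boldsymbol\beta+\eta(\mathbf X_{ij}^\top\boldsymbol\theta)+v_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i. \tag{1.1}$$

The vectors $\boldsymbol\beta,\boldsymbol\theta$ and the twice differentiable function $\eta$ are unknown. The covariates are bounded and i.i.d., the $\varepsilon_{ij}$ are standard normal, and the intercepts $v_i$ are independent with mean zero and variance $\tau$. Throughout, $n\ge5$ and $m_1\ge\dots\ge m_n\ge2$. We call $(m_1,\dots,m_n)$ the design and write $N_k=\sum_{i\ge k}m_i$ and $N=N_1$. The target is $\eta(u)$ at a fixed interior point $u$.

Chen, Li, Liang and Wang (2015) developed a theory for partially linear single-index models that covers both sparse and dense data. Model (1.1) is the example in their Remark 3. They discuss weighting all observations equally or all subjects equally, and adopt the second scheme. Their condition (3.3) and Assumption 5 rule out designs dominated by one or a few subjects, a case they single out as difficult. We ask how far their rate for the link function can be improved, by any estimator and in any design.

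Several lines of work bear on this question. Cai and Yuan (2011) obtained minimax rates for a mean curve from sparse to dense sampling. Zhang and Wang (2016, 2018) compared and optimized subject weights for local linear smoothers. The best weights depend on $\tau$, and estimating them is a classical problem of meta-analysis [Cochran (1954), DerSimonian and Laird (1986)], which Rukhin (2014) treated decision-theoretically with a different risk criterion. The closest result we know is that of Cummings, Feldman, McMillan and Talwar (2022). For the mean of clustered Bernoulli data, they match the known-variance weights up to a constant, under conditions that limit the ratio of the largest to the median cluster size. To our knowledge, the cost of not knowing $\tau$ has not been determined for arbitrary cluster sizes, even for a common mean.

When $\tau$ is known, the minimax mean squared error is of order

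$$R(\tau)=N^{-4/5}+\Big(\sum_{i=1}^n\frac{m_i}{1+m_i\tau}\Big)^{-1}. \tag{1.2}$$

We define the *price* as the smallest factor within which a single estimator can stay of $R(\tau)$ over a range $0\le\tau\le\bar\tau$. Our main results give its order for every design.

For normal intercepts the price is at most a constant times $1+\log\{N/(N-m_1)\}$. Thus two equally large subjects cost only a constant, however large they are, whereas one large subject can cost a logarithm. Confidence intervals are more sensitive: their optimal squared length is of the order of (1.2) with the largest subject deleted from the sum. For independent intercepts with arbitrary laws, two large subjects can also cost a logarithm, and power-law designs can cost a fractional power of $\log n$.

Our lower bounds on the price rest on the change-of-measure argument of Brown and Low (1996). Related trade-offs arise in combining a precise but possibly biased estimator with an unbiased one [Bickel (1984), Armstrong, Kline and Sun (2025)]. For arbitrary intercepts we use the selection method of Lepski (1990), in the form of Goldenshluger and Lepski (2011). For normal intercepts we use a different rule, based on the fact that independent estimates rarely agree at a wrong value. This principle also appears in mean estimation with unknown unequal variances [Chierichetti, Dasgupta, Kumar and Lattanzi (2014)].

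Section 2 constructs the estimators and Section 3 states their properties and the lower bounds. Section 4 treats confidence intervals, Section 5 gives examples and Section 6 concludes. Appendix A lists the assumptions, Appendix B proves the main results and Appendix C contains the auxiliary lemmas.

## 2. Estimation methodology

Put $r=N^{-4/5}$ and, for $s\ge0$,

$$w_i(s)=\frac{m_i}{1+m_is},\qquad V_k(s)=\Big\{\sum_{i\ge k}w_i(s)\Big\}^{-1},\qquad R_k(s)=r+V_k(s).$$

We write $V=V_1$ and $R=R_1$, and define

$$D(s)=\frac{s}{V(s)},\qquad L=\log\frac{R_2(0)}{R(0)}=\log\frac{N^{-4/5}+1/N_2}{N^{-4/5}+1/N}. \tag{2.1}$$

The number $L$ measures the dominance of the largest subject.

Let $g(\mathbf z,\mathbf x)=\mathbf z^\top\boldsymbol\beta+\eta(\mathbf x^\top\boldsymbol\theta)$, $\mu=\mathrm EY_{ij}$, $g^c=g-\mu$ and $\eta^c=\eta-\mu$. We estimate $\eta^c(u)$ within subjects and $\mu$ between subjects.

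For the first task, form the differences $Y^*=Y_{i,2j-1}-Y_{i,2j}$ and attach to each the covariates $(\mathbf Z,\mathbf X)$ of observation $(i,2j-1)$. This gives at least $N/3$ i.i.d. observations from

$$Y^*=g^c(\mathbf Z,\mathbf X)+e^*,\qquad e^*=\varepsilon_{i,2j-1}-\varepsilon_{i,2j}-g^c(\mathbf Z_{i,2j},\mathbf X_{i,2j}). \tag{2.2}$$

The error $e^*$ is centered and independent of $(\mathbf Z,\mathbf X)$. Take two disjoint subsamples of size $N'\ge N/9$.

On the first subsample, fit (2.2) by least squares over a minimal $N'^{-2/5}$-net, in the supremum norm, of the class $\mathcal G$ of Appendix A. This gives $\widehat g\in\mathcal G$ with coefficients $\widehat{\boldsymbol\beta},\widehat{\boldsymbol\theta}$.

On the second, let $h=c_0N'^{-1/5}$. Average the points $(\mathbf X^\top\widehat{\boldsymbol\theta},\,Y^*-\mathbf Z^\top\widehat{\boldsymbol\beta})$ whose first coordinate lies in $[u-h,u)$, and do the same for $(u,u+h]$. Let $\widehat\eta^c(u)$ be the value at $u$ of the line through the two averages, or zero if a window is empty. The constants $c_0$ and $\sigma_0$ are specified in Appendix A.

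For the second task, let $\bar Y_i$ be the mean response of subject $i$. For a set $G$ of subjects put

$$A_G(s)=\sum_{i\in G}w_i(s)\bar Y_i\Big/\sum_{i\in G}w_i(s).$$

It remains to choose $s$ from the data.

*Normal intercepts.* Deal the subjects into five groups $G_k=\{k,k+5,k+10,\dots\}$, $k=1,\dots,5$. For $l\ge0$ let $\rho_l=2^lR_2(0)$, let $s_l$ solve $R_2(s_l)=\rho_l$, and put $A_{kl}=A_{G_k}(s_l)$. Define

$$Q_l=\sum_{k=2}^5\frac{(A_{1l}-A_{kl})^2}{R_k(s_l)},\qquad U=\min_{l\ge0}\rho_l(1+Q_l)^8. \tag{2.3}$$

Let $\widehat l$ be the first minimizer and $\widetilde\mu=A_{1\widehat l}$. With $\lambda=192\sigma_0^2$, set

$$\widehat\mu_{\mathcal N}=\begin{cases}A_{10},&\text{if }L>1\text{ and }Q_0\le\lambda L,\\ \widetilde\mu,&\text{otherwise.}\end{cases} \tag{2.4}$$

*Arbitrary intercepts.* Let $t_l$ solve $R(t_l)=2^lR(0)$, and put

$$M_l=A_{\{1,\dots,n\}}(t_l),\qquad \lambda_l^2=8\sigma_0^2(l+1)R(t_l),\qquad H_l=\sup_{l'\ge l}\big(|M_{l'}-M_l|-\lambda_{l'}\big)_+ .$$

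Let $\widehat\mu_{\mathcal A}$ be $M_l$ at the first $l$ minimizing $H_l+\lambda_l$.

Adding $\widehat\eta^c(u)$ to $\widetilde\mu$, $\widehat\mu_{\mathcal N}$ and $\widehat\mu_{\mathcal A}$ gives estimators $\widetilde\eta$, $\widehat\eta_{\mathcal N}$ and $\widehat\eta_{\mathcal A}$ of $\eta(u)$. None of them uses $\tau$.

## 3. Theoretical properties

We consider two classes of intercept laws. In $\mathcal N(\tau)$ the $v_i$ are i.i.d. $\mathrm N(0,\tau)$. In $\mathcal A(\tau)$ they are independent with mean zero and variance $\tau$, and their laws may differ. The covariance matrices are the same in the two classes.

For $\mathcal C\in\{\mathcal N,\mathcal A\}$, let $\mathrm{Risk}_{\mathcal C}(\widehat\eta,\tau)$ be the supremum of $\mathrm E[\widehat\eta-\eta(u)]^2$ over $\mathcal C(\tau)$ and the parameter set of Assumption 2. For $0<\bar\tau\le\infty$, the price is

$$\Pi_{\mathcal C}=\inf_{\widehat\eta}\ \sup_{0\le\tau\le\bar\tau}\frac{\mathrm{Risk}_{\mathcal C}(\widehat\eta,\tau)}{R(\tau)},$$

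where the infimum is over all estimators and $\tau$ is finite. The constants $c,C$, and those implied by $\asymp$, do not depend on the design, $\tau$ or $\bar\tau$. We begin with the benchmark.

**Theorem 1.** *Under Assumptions 1–3, for every $\tau\ge0$ and both classes, $\inf_{\widehat\eta}\mathrm{Risk}_{\mathcal C}(\widehat\eta,\tau)\asymp R(\tau)$.*

**Remark 1.** For bounded $\tau$, optimizing the bandwidth in the bias and variance expressions of Chen et al. (2015, Remark 3) gives the order $(n^{-2}\sum_i m_i^{-1})^{4/5}+\tau/n$. By Theorem 1 this cannot be improved when the $m_i$ are all comparable. If a fixed fraction of the $m_i$ stay bounded, it is of order $n^{-4/5}$ however large the others are, whereas $R(\tau)\le C(N^{-4/5}+n^{-1})$.

For normal intercepts, the additional risk caused by not knowing $\tau$ is governed by

$$B(\tau)=\min\Big\{\tau,\ \Big(\frac{\tau L}{N_2}\Big)^{1/2},\ \frac{L}{(N_2N_3)^{1/2}}\Big\}.$$

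**Theorem 2.** *Under Assumptions 1–3, for every $\tau\ge0$,*

$$\mathrm{Risk}_{\mathcal N}(\widetilde\eta,\tau)\le CR_2(\tau),\qquad \mathrm{Risk}_{\mathcal N}(\widehat\eta_{\mathcal N},\tau)\le C\{R(\tau)+B(\tau)\}. \tag{3.1}$$

*Moreover,*

$$\Pi_{\mathcal N}\asymp1+\sup_{0\le\tau\le\bar\tau}\frac{B(\tau)}{R(\tau)}. \tag{3.2}$$

**Corollary 1.** *Under Assumptions 1–3, $\Pi_{\mathcal N}\le C\min\{n,\ 1+\log(N/N_2)\}$.*

**Remark 2.** The first bound in (3.1) says that, up to a constant, knowing $\tau$ is never worth more than the largest subject's contribution to estimating $\mu$. By Corollary 1 the price is bounded whenever $m_1/N$ stays away from one, and in particular whenever $m_1/m_2$ is bounded.

When only one subject dominates, the price has an exact asymptotic value. Let

$$\kappa=\sup_{x>0}x^{-1}\mathrm P(\chi^2_3\le x)\approx0.214 .$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\bar\tau$ is fixed. Along any sequence of designs with $L\to\infty$ and $m_2L/N_2\to0$, we have $\Pi_{\mathcal N}/L\to2\kappa$.*

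For arbitrary intercepts, put

$$\ell(\tau)=1+\log\frac{R(\tau)}{R(0)},\qquad R^*(\tau)=N^{-4/5}+\Big(\sum_{i=1}^n\frac1{\tau+\ell(\tau)/m_i}\Big)^{-1}.$$

**Theorem 4.** *Under Assumptions 1–3, $\mathrm{Risk}_{\mathcal A}(\widehat\eta_{\mathcal A},\tau)\le CR^*(\tau)$ for every $\tau\ge0$, and*

$$\Pi_{\mathcal A}\asymp\sup_{0\le\tau\le\bar\tau}\frac{R^*(\tau)}{R(\tau)}. \tag{3.3}$$

**Remark 3.** The second term of $R^*$ is the benchmark term with the measurement-error variance multiplied by $\ell(\tau)$. The reason the two prices differ is as follows. An estimator that is accurate at $\tau=0$ must follow the large subjects when they agree, unless the others object very strongly. A single subject always agrees with itself. Several subjects rarely agree closely if their intercepts are normal, but they can do so often if the intercept laws have atoms.

## 4. Confidence intervals

The statistic $U$ in (2.3) estimates $R_2(\tau)$ up to a factor that is bounded in probability. This suggests the interval

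$$\widehat I=\big[\widetilde\eta-C_\alpha U^{1/2},\ \widetilde\eta+C_\alpha U^{1/2}\big].$$

Call an interval *honest* if it covers $\eta(u)$ with probability at least $1-\alpha$ under $\mathcal N(\tau)$, for all parameters and all $\tau\ge0$. Let $\mathrm{Len}(I,\tau)$ be the supremum over the parameters of its expected length under $\mathcal N(\tau)$.

**Theorem 5.** *Suppose that Assumptions 1–3 hold and $0<\alpha<1/2$. There are positive constants $c_\alpha,C_\alpha,C'_\alpha$, independent of the design, with the following properties.*

*(i) $\widehat I$ is honest and $\mathrm{Len}(\widehat I,\tau)\le C'_\alpha R_2(\tau)^{1/2}$ for every $\tau\ge0$.*

*(ii) Every honest $I$ satisfies $\mathrm{Len}(I,\tau)\ge c_\alpha R_2(\tau)^{1/2}$ for every $\tau\ge0$.*

**Remark 4.** One interval is therefore of optimal order at all $\tau$ simultaneously. At $\tau=0$ its squared length exceeds the benchmark by a factor of order $e^L$, while point estimation loses at most a factor of order $1+L$.

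**Remark 5.** Theorems 1, 2, 4 and 5 also hold for estimating $\mu$ in the meta-analysis model $\bar Y_i=\mu+v_i+\mathrm N(0,1/m_i)$ with $n\ge5$. There the $m_i$ may be any known positive numbers, $r=0$, and the constants depend at most on $\alpha$. The proofs are the same with the steps concerning the shape of $\eta$ omitted.

## 5. Examples

**Corollary 2.** *Suppose that Assumptions 1–3 hold. Let $\bar\tau=1$, fix $\gamma>5/4$ and $k\ge1$, and let $n\to\infty$. Constants may depend on $\gamma$ and $k$.*

*(i) Let $m_1=\dots=m_k=\lceil n^\gamma\rceil$ and $m_i=2$ for $i>k$. Then $\Pi_{\mathcal N}\sim2\kappa(4\gamma/5-1)\log n$ if $k=1$, and $\Pi_{\mathcal N}\asymp1$ if $k\ge2$. For every $k$ we have $\Pi_{\mathcal A}\asymp\log n$, even if the intercepts are required to be identically distributed.*

*(ii) Let $m_i=2\lceil(n/i)^\gamma\rceil$. Then $\Pi_{\mathcal N}\asymp1$ and $\Pi_{\mathcal A}\asymp(\log n)^{1/\gamma}$.*

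*(iii) Let $m_1=4^n$ and $m_i=2^{n+1-i}$ for $i\ge2$. Then $\Pi_{\mathcal N}\asymp\log\log N$.*

**Remark 6.** Weights fixed in advance can do much worse. Suppose that $\boldsymbol\beta$ and $\boldsymbol\theta$ are known, and consider $\sum c_{ij}(Y_{ij}-\mathbf Z_{ij}^\top\boldsymbol\beta)$, where the $c_{ij}$ depend only on the covariates and sum to one. This covers local linear smoothing with any deterministic bandwidth and subject weights.

With $a_i=\sum_jc_{ij}$, the risk is at least $\mathrm E\sum_ia_i^2(\tau+1/m_i)$. By Lemma 1(i), the risk ratios at $\tau=0$ and $\tau=1$ add up to at least $V\{R(0)/R(1)\}/R(0)$. In design (ii) this is of order $n^{4/5-1/\gamma}$, by (B.7). For $\gamma=2$, every such smoother thus loses a factor of order at least $n^{3/10}$, while $\widehat\eta_{\mathcal A}$ loses $(\log n)^{1/2}$ and, for normal intercepts, $\widehat\eta_{\mathcal N}$ loses a constant.

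## 6. Conclusions and discussions

In the random-intercept model (1.1), the rate of Chen et al. (2015) for the link function can be improved to $R(\tau)$ and no further. When $\tau$ is unknown, (3.2) and (3.3) say how closely $R(\tau)$ can be approached in each design. Dominant subjects cause difficulty only through the level of the link. The coefficients and the shape of the link can be estimated from the i.i.d. sample (2.2).

We have not determined the price in general for identically distributed intercepts of unknown law. It lies between $\Pi_{\mathcal N}$ and $\Pi_{\mathcal A}$, and Corollary 2(i) shows that it can be of larger order than $\Pi_{\mathcal N}$. Serially correlated errors are not covered, and our tuning constants were chosen for the proofs rather than for practical use.

## Appendix A: Regularity conditions

**Assumption 1.** The vectors $(\mathbf Z_{ij},\mathbf X_{ij})$ are i.i.d. with a fixed law $P$ of bounded support. The $\varepsilon_{ij}$ are i.i.d. $\mathrm N(0,1)$. The covariates, intercepts and measurement errors are mutually independent.

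**Assumption 2.** The vectors $\boldsymbol\beta$ and $\boldsymbol\theta$ range over fixed compact sets, with $\|\boldsymbol\theta\|=1$. The link ranges over all $\eta=\eta_0+b+f$, where $\eta_0\in C^2(\mathbb R)$ is fixed, $b\in\mathbb R$, and $f\in C^2(\mathbb R)$ satisfies $|f|,|\dot f|,|\ddot f|\le c_1$ for a fixed $c_1>0$.

**Assumption 3.** There is $c_0\in(0,1]$ such that:

(i) for every $\boldsymbol\theta$, the index $\mathbf X^\top\boldsymbol\theta$ has a density between $c_0$ and $1/c_0$ on $[u-c_0,u+c_0]$;

(ii) any two parameter values satisfy $\|g-g'\|_P\ge c_0(\|\boldsymbol\beta-\boldsymbol\beta'\|+\|\boldsymbol\theta-\boldsymbol\theta'\|)$, where $\|\cdot\|_P$ is the $L^2(P)$ norm.

Let $C_0$ bound $|g|$ on the support of $P$ over all parameters with $b=0$, and put $\sigma_0^2=1+C_0^2$. Let $\mathcal G$ be the class of mean functions with $|b|\le C_0$. It contains every $g^c$.

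**Remark 7.** Assumption 3 holds, for example, if $\mathbf X$ is uniform on the unit ball, $|u|<1$, the first coordinate of $\boldsymbol\theta$ is bounded below by a positive constant, $\mathbf Z$ is independent of $\mathbf X$ with nonsingular covariance, and $\dot\eta_0\ge2c_1$ on $[-1,1]$. In that case $\|g-g'\|_P^2\ge\mathrm{Var}\{\mathbf Z^\top(\boldsymbol\beta-\boldsymbol\beta')\}+c_1^2\,\mathrm E\,\mathrm{Var}(\mathbf X^\top\boldsymbol\theta\mid\mathbf X^\top\boldsymbol\theta')$.

## Appendix B: Proofs of the main results

We say that $\zeta$ has *proxy* $\nu$ if $\mathrm Ee^{t\zeta}\le e^{\nu t^2/2}$ for all $t$, and we write $\|\zeta\|_q=(\mathrm E|\zeta|^q)^{1/q}$. By Hoeffding's lemma, $\bar Y_i=\mu+v_i+\xi_i$, where the $\xi_i$ are independent with proxies $\sigma_0^2/m_i$.

Write $A_{kl}=\sum_{i\in G_k}a_i\bar Y_i$ and $\sigma_{kl}^2=\sum_{i\in G_k}a_i^2(\tau+1/m_i)$. Since $w_i(s)$ is nonincreasing in $i$, we have $\sum_{i\in G_k}w_i(s)\ge1/\{5V_k(s)\}$. With Lemma 1(i), this gives

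$$V_k(\tau)\le\sigma_{kl}^2\le(\tau-s_l)_++5V_k(s_l). \tag{B.1}$$

Under $\mathcal N(\tau)$ the variables $A_{kl}-\mu$, $k=1,\dots,5$, are independent. Each has proxy $\sigma_0^2\sigma_{kl}^2$. Each also contains an independent $\mathrm N(0,\sigma_{kl}^2)$ summand, so its density is at most $1/\sigma_{kl}$. Lemma 3 therefore applies to them.

By Lemma 2, it suffices in the upper bounds to control the error in estimating $\mu$. In the lower bounds we fix $\boldsymbol\beta$ and $\boldsymbol\theta$.

### B.1. Proof of Theorem 1

The estimator $A_{\{1,\dots,n\}}(\tau)$ is unbiased for $\mu$ with variance at most $\sigma_0^2V(\tau)$. This proves the upper bound.

For the lower bound take normal intercepts. We use Le Cam's two-point bound: if two laws have Kullback–Leibler divergence at most $1/2$ and their targets differ by $d$, then one of the two mean squared errors is at least $d^2/16$.

Given the covariates, the responses of a subject are normal with covariance $\mathbf I+\tau\mathbf 1\mathbf 1^\top$. Shifting all responses of subject $i$ by $d_i$, for each $i$, produces the divergence

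$$\tfrac12\sum_iw_i(\tau)d_i^2. \tag{B.2}$$

Comparing $\eta_0$ with $\eta_0+V(\tau)^{1/2}$ gives the bound $V(\tau)/16$.

Next let $\phi$ be smooth and supported in $[-1,1]$, with $\phi(0)=1$. Put $h=c_0N^{-1/5}$ and $f=c'h^2\phi\{(\cdot-u)/h\}$. For small $c'$ the link $\eta_0+f$ is admissible, and its divergence from $\eta_0$ is at most $N\,\mathrm Ef^2(\mathbf X^\top\boldsymbol\theta)/2\le Cc'^2$. This gives the bound $cr$. ∎

### B.2. Proof of Theorem 2

*Upper bounds.* The first bound in (3.1) follows from Lemma 4(i). By Lemma 1,

$$R_2(\tau)\le3R(\tau)\ \text{ if }\tau\ge1/N_2,\qquad R_2(\tau)\le2e^LR(0)\ \text{ if }\tau\le1/N_2. \tag{B.3}$$

This proves the second bound when $L\le1$. Suppose that $L>1$, and let $\mathcal E=\{Q_0\le\lambda L\}$.

By Lemma 1(iv), on $\mathcal E$ we have $|A_{k0}-A_{10}|\le\delta_k:=(2\lambda L/N_k)^{1/2}$ for $k=2,\dots,5$. Also $\sigma_{10}^2\le\tau+5/N$. Lemma 3 gives

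$$\mathrm E[(A_{10}-\mu)^2;\mathcal E]\le C\min\{\sigma_{10}^2,\ \sigma_{10}\delta_2,\ \delta_2\delta_3\}\le C\{B(\tau)+1/N\}.$$

If $\tau\ge1/N_2$, then $\mathrm E[(\widetilde\mu-\mu)^2;\mathcal E^c]\le CR(\tau)$ by Lemma 4(i) and (B.3). If $\tau\le1/N_2$, then $A_{10}-A_{k0}$ has proxy $12\sigma_0^2R_k(0)$ by (B.1), so

$$\mathrm P(\mathcal E^c)\le8\exp\{-\lambda L/(96\sigma_0^2)\}=8e^{-2L}. \tag{B.4}$$

The Cauchy–Schwarz inequality, Lemma 4(ii) and (B.3) then give $\mathrm E[(\widetilde\mu-\mu)^2;\mathcal E^c]\le CR_2(\tau)e^{-L}\le CR(0)$. This proves (3.1) and the upper bound in (3.2).

*Lower bound.* Let an estimator have risk at most $KR(\tau)$ on $[0,\bar\tau]$. By Theorem 1, $K\ge c$. We show that $K\ge cB(\tau)/R(\tau)$ for each $0<\tau\le\bar\tau$.

Since $B$ is constant on $[L/N_3,\infty)$ and $R$ increases, we may assume $\tau\le L/N_3$. Then $B(\tau)=\pi\tau$, where $\pi=\min[1,\{L/(\tau N_2)\}^{1/2}]$. By Lemma 1(ii),

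$$B(\tau)/R(\tau)\le D(\tau)\le\min\{n,\ 1+\tau N_2,\ 2+L\}. \tag{B.5}$$

We may therefore also assume that $\tau N_2\ge208$, $L\ge1$ and $K\le L$, since otherwise the claim is immediate.

Let the intercepts be normal with variance $\tau'=\tau/26$, and consider the event

$$\sqrt{\tau'}\le v_1\le2\sqrt{\tau'},\qquad|v_2-v_1|\le\pi\sqrt{\tau'},\qquad\sum_{i\ge3}m_iv_i^2\le2\tau'N_3 .$$

By independence and Markov's inequality, its probability is at least $c\pi$. On this event,

$$\Delta:=\sum_im_i(v_i-v_1)^2\le N_2\pi^2\tau'+12\tau'N_3\le L/2 .$$

Hence, by Lemma 1(iv),

$$KR(0)e^\Delta\le2Le^{-L/2}/N_2\le2/N_2\le\tau'/4\le v_1^2/4 .$$

Lemma 6 with $b=v_1$ shows that the risk given the intercepts is at least $\tau'/4$ on the event. Thus $KR(\tau)\ge KR(\tau')\ge c\pi\tau=cB(\tau)$. ∎

### B.3. Proof of Corollary 1

The supremum in (3.2) may be restricted to $\tau\le L/N_3$. Apply (B.5) and the inequality $L\le\log(N/N_2)$. ∎

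### B.4. Proof of Theorem 3

The hypotheses and Lemma 1(iv) give $N_2R(0)\le2e^{-L}$, $m_1\sim N$, $N_5\sim N_2$ and $L=o(N_2)$. Fix $\epsilon\in(0,1/2)$. We use the identity $\mathrm E[\zeta^2;\zeta^2\le x]=\mathrm P(\chi_3^2\le x)$ for standard normal $\zeta$.

*Lower bound.* Let $\widehat\eta$ have risk ratio at most $K$ on $[0,\bar\tau]$, and put $\widehat b=\widehat\eta-\eta_0(u)$. Since $2\kappa<1$, we may assume $K\le L$. Fix $x>0$ and take $\tau=2L/(xN_2)$, so that $m_2\tau\to0$ and eventually $\tau\le\bar\tau$.

For $b^2\le(1-\epsilon)x\tau$, define two laws. Under $\mathrm P_1$ the link is $\eta_0$, $v_1=b$, and the other intercepts are $\mathrm N(0,\tau)$. Under $\mathrm P_0$ the link is $\eta_0+b$ and all intercepts vanish. The data of subject 1 have the same law in both cases.

Let $\bar e_i$ be the subject mean of $Y_{ij}-\mathbf Z_{ij}^\top\boldsymbol\beta-\eta_0(\mathbf X_{ij}^\top\boldsymbol\theta)$. Then

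$$\log\frac{d\mathrm P_1}{d\mathrm P_0}=\frac{N_2b^2}2-b\sum_{i\ge2}m_i\bar e_i+\frac12\sum_{i\ge2}\big\{m_i\tau\,w_i(\tau)\bar e_i^2-\log(1+m_i\tau)\big\}.$$

The first term is at most $(1-\epsilon)L$. Under $\mathrm P_1$ the variables $w_i(\tau)^{1/2}\bar e_i$, $i\ge2$, are independent standard normal. So the second term is centered with variance $O(L)$, and the third has mean and variance $O(\sum_{i\ge2}m_i^2\tau^2)=o(L)$. Uniformly in $b$, it follows that

$$\mathrm P_1(|\widehat b-b|>N_2^{-1/2})\le e^{(1-\epsilon/2)L}KR(0)N_2+o(1)=o(1).$$

Since $N_2^{-1}=o(\tau)$, integration over $v_1=b$ shows that the risk at $\tau$ is at least $\tau[\mathrm P\{\chi^2_3\le(1-\epsilon)x\}-o(1)]$. Also $R(\tau)\le r+(1+m_2\tau)/N_2\sim1/N_2$. Letting $\epsilon\to0$ and optimizing over $x$ gives $\liminf\Pi_{\mathcal N}/L\ge2\kappa$.

*Upper bound.* Let $\check g$ be the least squares fit of Section 2 computed from the differences of subject 1 alone. Put

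$$S=\frac1{N_2}\sum_{i\ge2}\sum_j\{Y_{ij}-\check g(\mathbf Z_{ij},\mathbf X_{ij})\},\qquad y_0=(2L/N_2)^{1/2},\qquad y=(1+3\epsilon)y_0 .$$

Estimate $\mu$ by $A_{10}$ on $\mathcal F=\mathcal E\cap\{|A_{10}-S|\le y\}$, and by $\widetilde\mu$ otherwise.

Write $A_{10}-\mu=A'+A''$, where $A'$ is the contribution of the intercepts. It is normal with variance at most $\tau$, and $A''$ has proxy $5\sigma_0^2/N$. Write $S-\mu=S'+S''$, where $S''$ is the average of $g^c-\check g$. Then $S'$ is normal with variance at most $(1+m_2\tau)/N_2$, and $\mathrm ES''^2\le Cr$ by Lemma 2.

We first bound the risk on $\mathcal F^c$. If $\tau\ge\epsilon/N_2$, it is at most $C_\epsilon R(\tau)$ by Lemmas 1(iii) and 4(i). Suppose that $\tau<\epsilon/N_2$. We have three tail bounds.

- The variables $A'$ and $S'$ are jointly normal and nonnegatively correlated. So $\mathrm{Var}(A'-S')\le(1+2\epsilon)/N_2$, and $\mathrm P\{|A'-S'|>(1+2\epsilon)y_0\}\le2e^{-(1+2\epsilon)L}$.
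- Since $N/N_2\to\infty$, we have $\mathrm P(|A''|>\epsilon y_0/2)=O(e^{-2L})$.
- By Lemma 2, $\mathrm P(\|\check g-g^c\|_P>N_2^{-1/2})\le Cr^2N_2^2=O(e^{-2L})$. Outside this event, and given $\check g$, the variable $N_2S''$ is a sum of bounded independent terms with absolute mean at most $N_2^{1/2}$ and variance at most one. Bernstein's inequality bounds the conditional probability of $|S''|>\epsilon y_0/2$ by $2\exp\{-c\epsilon(LN_2)^{1/2}\}=O(e^{-2L})$.

Together with (B.4), these give $\mathrm P(\mathcal F^c)=O(e^{-(1+2\epsilon)L})$. Hölder's inequality and Lemma 4(ii), with $q$ large, bound the risk on $\mathcal F^c$ by $C_\epsilon R_2(\tau)e^{-L}\le2C_\epsilon R(0)$.

Next we show that, uniformly in $\tau$,

$$\mathrm E[(A_{10}-\mu)^2;\mathcal F]\le\{\kappa(1+\epsilon)^2+o(1)\}y^2. \tag{B.6}$$

Let $M$ be a large constant. If $\tau>My^2$, then $\sigma_{10}^2\ge\tau(m_1/N)^2$ gives $\mathrm P(\mathcal E)\le2\delta_2/\sigma_{10}\le CM^{-1/2}$. Lemma 3 gives $\mathrm E[(A_{10}-\mu)^4;\mathcal E]\le Cy^4$. So the left side of (B.6) is at most $CM^{-1/4}y^2\le\kappa y^2$.

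If $\tau\le My^2$, then $W=|A''|+|S-\mu|$ satisfies $\|W\|_2=o(y)$. On $\mathcal F$ we have $|A'|\le y+W$, and hence

$$|A_{10}-\mu|\le|A'|\,1\{|A'|\le(1+\epsilon)y\}+(2+1/\epsilon)W .$$

The first term has second moment at most $\kappa(1+\epsilon)^2y^2$. This proves (B.6).

Finally we apply Lemma 1(ii). For $\tau\ge1/(\epsilon N_2)$ it gives $1/R(\tau)\le(1+\epsilon)N_2$. For smaller $\tau$ it gives $\mathrm E(A_{10}-\mu)^2\le C(\tau+1/N)\le C_\epsilon R(\tau)$. Adding the error of $\widehat\eta^c(u)$ by Minkowski's inequality, we obtain $\limsup\Pi_{\mathcal N}/L\le2\kappa(1+\epsilon)^3(1+3\epsilon)^2$. Let $\epsilon\to0$. ∎

### B.5. Proof of Theorem 4

Write $\ell=\ell(\tau)$ and $s=\tau/\ell$. Then $R^*(\tau)=r+\ell V(s)$ and $R(\tau)\le R^*(\tau)\le\ell R(\tau)$.

*Upper bound.* Write $M_l-\mu=b_l+x_l$, where $b_l$ is the contribution of the intercepts. Then $x_l$ has proxy $\sigma_0^2R(t_l)$. Put $\Xi=\sup_l(|x_l|-\lambda_l/2)_+$. Integrating the tail bound gives

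$$\mathrm E\Xi^2\le\sum_l4\sigma_0^2R(t_l)e^{-(l+1)}\le CR(0).$$

If $l'$ is the selected index, then for every $l$,

$$|M_{l'}-M_l|\le H_{\min(l,l')}+\lambda_{\max(l,l')}\le2(H_l+\lambda_l).$$

Moreover, $H_l\le2\sup_{j\ge l}|b_j|+2\Xi$ and $|M_l-\mu|\le|b_l|+\Xi+\lambda_l/2$. Therefore

$$\mathrm E(\widehat\mu_{\mathcal A}-\mu)^2\le C\Big\{(l+1)R(t_l)+\mathrm E\sup_{j\ge l}b_j^2\Big\}.$$

For $\tau=0$ take $l=0$. Otherwise take the first $l$ with $t_l\ge s$, so that $R(t_l)\le2R(s)$ and $l+1\le C\ell$. If $V(s)\le r$, then $l\le1$. If $V(s)>r$, then $R(s)\le2V(s)$. In both cases $(l+1)R(t_l)\le CR^*(\tau)$.

For $j\ge l$, the weights of $M_j$ are nonincreasing in $i$ and at most $1/D(t_j)\le1/D(s)$. Lemma 5 gives $\mathrm E\sup_{j\ge l}b_j^2\le64\tau/D(s)=64\ell V(s)$, which completes the upper bound.

*Lower bound.* Let an estimator have risk ratio at most $K$ on $[0,\bar\tau]$, and fix $\tau\le\bar\tau$. We show that $K\ge cR^*(\tau)/R(\tau)$. By Theorem 1 and $R^*\le\ell R$, we may assume that $\ell V(s)\ge32R(\tau)$ and $K\le\ell$.

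Let $k$ be the number of subjects with $m_is\ge1$. These have $w_i(s)\ge1/(2s)$, and the others have $w_i(s)\ge m_i/2$. Hence $k\le2s/V(s)$ and $N_{k+1}\le2/V(s)$.

Put $b^2=\ell V(s)/4$. For $i\le k$, let $v_i=b$ with probability $\tau/(\tau+b^2)$ and $v_i=-\tau/b$ otherwise. For $i>k$, let $v_i=\pm(2n\tau)^{1/2}$ with probability $1/(4n)$ each, and $v_i=0$ otherwise. These laws belong to $\mathcal A(\tau)$.

With probability at least $\frac12e^{-kb^2/\tau}\ge\frac12e^{-1/2}$, the first $k$ intercepts equal $b$ and the others vanish. In that case $\Delta=\sum_im_i(v_i-b)^2=N_{k+1}b^2\le\ell/2$, and

$$KR(0)e^\Delta\le\ell e^{1-\ell/2}R(\tau)\le2R(\tau)\le b^2/4 .$$

Lemma 6 gives $KR(\tau)\ge cb^2\ge c'R^*(\tau)$. ∎

### B.6. Proof of Theorem 5

(i) By (3.1) and Lemma 4(iii), the probability of noncoverage is at most $C\epsilon^{1/2}+C/(C_\alpha^2\epsilon)$ for every $\epsilon>0$. Choose $\epsilon$ small and then $C_\alpha$ large. The bound on the length follows from $\mathrm EU\le CR_2(\tau)$.

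(ii) Put $\epsilon=(1-2\alpha)/4$ and $\delta^2=\epsilon^2V_2(\tau)$. Let $z_1,\dots,z_n$ be i.i.d. $\mathrm N(0,\delta^2)$. Let $\mathrm P_z$ be the law with link $\eta_0$ and intercepts $z_i+\mathrm N(0,\tau)$. Let $\mathrm P'_z$ be the law with link $\eta_0+z_1$ and intercepts $\mathrm N(0,\tau)$.

By (B.2), the divergence between them has mean $\delta^2/V_2(\tau)=\epsilon^2$ over $z$. By Pinsker's inequality, their mean total variation distance is at most $\epsilon$.

The mixture of the $\mathrm P_z$ is the normal model with link $\eta_0$ and intercept variance $\tau+\delta^2$. Honesty under this mixture and under each $\mathrm P'_z$ gives

$$\mathrm E\,\mathrm P'_z\{\eta_0(u)\in I,\ \eta_0(u)+z_1\in I\}\ge1-2\alpha-\epsilon=3\epsilon .$$

Since $\mathrm P(|z_1|\le\epsilon\delta)\le\epsilon$, we obtain $\mathrm{Len}(I,\tau)\ge2\epsilon^2\delta=2\epsilon^3V_2(\tau)^{1/2}$.

Now take the links $\eta_0$ and $\eta_0+f$ of Section B.1, with $c'$ so small that their total variation distance is at most $\epsilon$. Then $I$ contains both targets with probability at least $3\epsilon$. Hence $\mathrm{Len}(I,\tau)\ge c_\alpha r^{1/2}$ as well. ∎

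### B.7. Proof of Corollary 2

In (i) and (ii) we have $r\asymp n^{-4\gamma/5}=o(1/n)$ and $\ell(\tau)\le\ell(1)\asymp\log n$. The claims about $\Pi_{\mathcal N}$ in these two parts follow from Theorems 1 and 3 and Corollary 1.

(i) Theorem 4 and $R^*\le\ell R$ give $\Pi_{\mathcal A}\le C\log n$. Conversely, suppose that an estimator has ratio $K\le\log n$ over identically distributed intercepts. Let $v_i=\pm b$ with equal probabilities, where $b^2=\tau=c'\log n/n$ and $8c'<4\gamma/5-1$.

With probability $2^{-k}$ the first $k$ intercepts equal $b$. Then $\Delta\le8c'\log n$, so $KR(0)e^\Delta=o(b^2)$. Lemma 6 and $R(\tau)\le C/n$ give $K\ge c\log n$.

(ii) For $n^{-\gamma}\le s\le1$,

$$D(s)\asymp\sum_i\min\{1,s(n/i)^\gamma\}\asymp ns^{1/\gamma}. \tag{B.7}$$

If $\tau/\ell\ge n^{-\gamma}$, then $\ell V(\tau/\ell)/V(\tau)=D(\tau)/D(\tau/\ell)\asymp\ell^{1/\gamma}$. Otherwise $\ell V(\tau/\ell)\le C\ell/N\le Cr$. So the supremum in (3.3) is $O\{(\log n)^{1/\gamma}\}$, and this order is reached at $\tau=1$.

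(iii) Here $N_2\asymp N_3\asymp2^n$ and $L\asymp n$, so $B(\tau)\asymp\min\{\tau,L/N_2\}$. The function $\tau/R(\tau)$ increases, and $V(L/N_2)\ge1/(2N_2)\ge r/2$. Thus $\Pi_{\mathcal N}\asymp D(L/N_2)\asymp\sum_i\min\{1,L2^{-i}\}\asymp\log n\asymp\log\log N$. ∎

## Appendix C: Auxiliary lemmas

**Lemma 1.**

*(i) $V_k(s)$ is the minimum of $\sum_{i\ge k}a_i^2(s+1/m_i)$ subject to $\sum_{i\ge k}a_i=1$. It increases continuously to infinity, and $V_k(s)\le s+1/N_k$.*

*(ii) $D$ is increasing and $D(s)\le\min\{n,\ k-1+sN_k\}$.*

*(iii) $V_k(s)\le\{k+(k-1)/(sN_k)\}V(s)$ for $s>0$.*

*(iv) If $L\ge1$, then $R_k(0)\le2/N_k$ for $k\ge2$, and $R(0)\le2e^{-L}/N_2$.*

*Proof.* Part (i) follows from the Cauchy–Schwarz inequality and the choice $a_i=m_i/N_k$. Part (ii) follows from $D(s)=\sum_im_is/(1+m_is)$. For (iii), multiply $1/V\le(k-1)/s+1/V_k$ by $V_k$ and use (i). For (iv), the inequality $r+1/N_2\ge er$ gives $r\le1/N_2$. ∎

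**Lemma 2.** *Uniformly over the parameters and the intercept laws, the least squares fit from $N'$ differences satisfies $\mathrm E\|\widehat g-g^c\|_P^4\le CN'^{-8/5}$. Moreover, $\mathrm E[\widehat\eta^c(u)-\eta^c(u)]^2\le Cr$.*

*Proof.* A bounded subset of $C^2$ on a compact interval has $\delta$-entropy $O(\delta^{-1/2})$ in the supremum norm [van der Vaart and Wellner (1996), Theorem 2.7.1]. The net therefore has at most $\exp(CN'^{1/5})$ elements.

For $g'$ in the net, put $d=\|g'-g^c\|_P$. The excess loss $(g'-g^c)^2-2e^*(g'-g^c)$ has mean $d^2$, and its $q$th absolute moment is at most $q!\,C^qd^2$ for $q\ge2$. By Bernstein's inequality, its sample mean is within $d^2/2+x$ of $d^2$ except with probability $2e^{-cN'x}$.

Take a union bound and compare $\widehat g$ with the net point nearest to $g^c$. This gives $\|\widehat g-g^c\|_P^2\le3N'^{-4/5}+4x$ except with probability $2\exp(CN'^{1/5}-cN'x)$. Integration proves the first claim.

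Now condition on the first subsample. When both windows are nonempty, $\widehat\eta^c(u)$ is a convex combination that reproduces linear functions of the fitted index. Given the covariates, its bias is at most

$$C(h^2+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|+\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|)\le C'(h^2+\|\widehat g-g^c\|_P),$$

by Assumption 3(ii). Its variance is at most $C(1/n_-+1/n_+)$, where $n_\pm$ are the window counts.

These counts are binomial with success probability at least $c_0h$. Hence $\mathrm E[1/n_\pm;n_\pm>0]\le2/(c_0N'h)$ and $\mathrm P(n_\pm=0)\le e^{-c_0N'h}$. Since $\eta^c(u)$ is bounded, the second claim follows. ∎

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_5$ be independent, where $\zeta_k$ has density at most $1/\sigma_k$ and $\|\zeta_k\|_4\le C\sigma_k$. For $0<\delta_2\le\dots\le\delta_5$, let $\mathcal E_J=\{|\zeta_k-\zeta_1|\le\delta_k,\ 2\le k\le J\}$. Then*

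$$\mathrm E[|\zeta_1|^{J-1};\mathcal E_J]\le C'\delta_2\cdots\delta_J\quad(2\le J\le5),\qquad \mathrm E[\zeta_1^2;\mathcal E_2]\le C'\sigma_1\delta_2 .$$

*Proof.* We use induction on $J$, the case $J=1$ being trivial. The contribution of $\{|\zeta_1|\le2\delta_J\}$ is at most $2\delta_J\mathrm E[|\zeta_1|^{J-2};\mathcal E_{J-1}]$.

Let $k_0\le J$ minimize $\sigma_k$. On the rest of $\mathcal E_J$ we have $|\zeta_1|\le2|\zeta_{k_0}|$. Given $\zeta_{k_0}$, the event $\mathcal E_J$ confines the other $J-1$ variables to a set of volume $2^{J-1}\delta_2\cdots\delta_J$, and their joint density is at most $\sigma_{k_0}^{1-J}$. Since $\mathrm E|\zeta_{k_0}|^{J-1}\le C\sigma_{k_0}^{J-1}$, the first bound follows.

For $J=2$, the same split gives $\mathrm E[\zeta_1^2;\mathcal E_2]\le2\delta_2\mathrm E|\zeta_1|+C\sigma_{k_0}\delta_2\le C'\sigma_1\delta_2$. ∎

**Lemma 4.** *Under $\mathcal N(\tau)$:*

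*(i) $\mathrm E(\widetilde\mu-\mu)^2\le CR_2(\tau)$;*

*(ii) if $\tau\le1/N_5$, then $\|\widetilde\mu-\mu\|_q\le C_qR_2(\tau)^{1/2}$ for every $q\ge4$;*

*(iii) $\mathrm EU\le CR_2(\tau)$, and $\mathrm P\{U\le\epsilon R_2(\tau)\}\le C\epsilon^{1/2}$ for every $\epsilon>0$.*

*Proof.* Let $l^*$ be the first index with $s_{l^*}\ge\tau$, and put $\rho_*=\rho_{l^*}$ and $Q_*=Q_{l^*}$. Then $R_2(\tau)\le\rho_*\le2R_2(\tau)$. By (B.1), each moment of $Q_*$ is bounded by a constant. In particular, $\mathrm EU\le\rho_*\mathrm E(1+Q_*)^8\le C\rho_*$.

*Indices $l\ge l^*$.* The event $\widehat l=l$ forces $(1+Q_*)^8\ge2^{l-l^*}$. Its probability is therefore at most $C_\nu2^{-\nu(l-l^*)}$ for every $\nu$. Also $\|A_{1l}-\mu\|_{2q}\le C_q\rho_l^{1/2}$ by (B.1). Hölder's inequality and summation over $l$ give

$$\big\|(\widetilde\mu-\mu)1\{\widehat l\ge l^*\}\big\|_q\le C_q\rho_*^{1/2}.$$

*Indices $l<l^*$ when $\tau\le1/N_5$.* Lemma 1(ii) gives $\tau\le5V(\tau)\le5\rho_*$. The weights of $A_{1l}$ are nonincreasing, so its intercept part is a convex combination of the running means of $(v_i)_{i\in G_1}$. For $q\ge4$, the largest absolute running mean has $q$th moment at most $C_q\tau^{q/2}\sum_jj^{-q/2}$.

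The remaining part of $A_{1l}-\mu$ has $L^q$ norm at most $C_q\rho_l^{1/2}$, and these norms sum geometrically over $l<l^*$. This proves (ii), and (i) in this range of $\tau$.

*Indices $l<l^*$ when $\tau>1/N_5$.* Lemma 1(iii) gives $R_k(s_l)\le R_5(\tau)\le9\rho_*$ for $k\le5$. Lemma 3, with $J=5$ and $\delta_k^2=xR_k(s_l)$, yields

$$\mathrm E[(A_{1l}-\mu)^4;Q_l\le x]\le Cx^2\rho_l^{1/2}\rho_*^{3/2}.$$

For $j\ge0$ let $\mathcal B_j=\{2^j\le1+Q_*<2^{j+1}\}$, so that $\mathrm P(\mathcal B_j)\le C16^{-j}$. On $\mathcal B_j\cap\{\widehat l=l\}$ we have $Q_l\le2^{j+1+(l^*-l)/8}$. By the Cauchy–Schwarz inequality,

$$\mathrm E[(A_{1l}-\mu)^2;\ \mathcal B_j,\ \widehat l=l]\le C\rho_*\,2^{-j}\,2^{-(l^*-l)/8}.$$

Summing over $j$ and $l$ completes the proof of (i).

*Lower tail of $U$.* If $V_2(\tau)\le r$, then $U\ge r\ge R_2(\tau)/2$ and the bound is immediate. Otherwise (B.1) shows that each $A_{2l}$ has density at most $\{2/R_2(\tau)\}^{1/2}$.

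If $U\le x$, then $|A_{1l}-A_{2l}|\le\rho_l^{7/16}x^{1/16}$ for some $l$ with $\rho_l\le x$. A union bound and a geometric sum give $\mathrm P(U\le x)\le C\{x/R_2(\tau)\}^{1/2}$. ∎

**Lemma 5.** *Under $\mathcal A(\tau)$ and for $d>0$, we have $\mathrm E\sup(\sum_ia_iv_i)^2\le64\tau/d$. The supremum is over probability vectors with $1/d\ge a_1\ge\dots\ge a_n$.*

*Proof.* Let $S_k=v_1+\dots+v_k$, $M=\max_k|S_k|/(k+d)$ and $a_{n+1}=0$. Summation by parts gives

$$\Big|\sum_ia_iv_i\Big|\le M\sum_k(a_k-a_{k+1})(k+d)=(1+da_1)M\le2M .$$

Apply Doob's inequality on each block $2^jd\le k+d<2^{j+1}d$. This gives $\mathrm EM^2\le\sum_{j\ge0}4\cdot2^{j+1}d\tau/(2^jd)^2=16\tau/d$. ∎

The last lemma is a special case of the inequality of Brown and Low (1996).

**Lemma 6.** *Let $\widehat\eta$ have risk at most $KR(0)$ at $\tau=0$. Fix real numbers $b,v_1,\dots,v_n$ and put $\Delta=\sum_im_i(v_i-b)^2$. If $KR(0)e^\Delta\le b^2/4$, then the mean squared error of $\widehat\eta$ under the link $\eta_0$ and these fixed intercepts is at least $b^2/4$.*

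*Proof.* Compare with the law having link $\eta_0+b$ and zero intercepts. The likelihood ratio has second moment $e^\Delta$. By the Cauchy–Schwarz inequality,

$$\mathrm E|\widehat\eta-\eta_0(u)-b|\le\{KR(0)e^\Delta\}^{1/2}\le|b|/2 .$$

Hence $\mathrm E|\widehat\eta-\eta_0(u)|\ge|b|/2$, and the claim follows from Jensen's inequality. ∎
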